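\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bp}{B_{\mathrm{pool}}}
\allowdisplaybreaks

\title{Connected Microgrids under Brownian Uncertainty: Optimal Network, Optimal Power Sharing and Storage to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Microgrids that rely on renewable generation need batteries that neither empty nor fill during operation. For two microgrids with independent Brownian energy surpluses of equal volatility $\sigma$, Dey, Khatana, Mani and Salapaka bounded the required capacity from above and derived a power sharing policy under a concavity assumption. We study their model for any number $n$ of microgrids. For every horizon $T_f$, failure tolerance $\delta$ and total line capacity, we identify a design that minimizes total storage. It joins all pairs by equal lines, uses equal half-charged batteries, and runs every line at its limit towards the emptier battery. With line limit $c$, the minimum capacity per microgrid is
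\[
2q\sigma\sqrt{\frac{T_f}{n}}+\frac{2\sigma^2}{nc}\Big(1+\frac12+\dots+\frac1{n-1}\Big)
\]
up to a remainder that vanishes as $T_f\to\infty$. Here $q$ is the $(1-\delta)$-quantile of the maximum modulus of a Wiener process on $[0,1]$. For $c\ge\sigma/\sqrt{nT_f}$ we bound the remainder with a constant that depends only on $\delta$. The proof uses an exact law: under a common positive mean surplus, the largest deficit that ever occurs is distributed as a sum of $n$ independent exponential variables. For every fixed connected network with equal batteries, we also show that the minimum capacity exceeds the fully pooled capacity by an amount that converges as $T_f\to\infty$, and that the limit does not depend on $\delta$.
\end{abstract}

\section{Introduction}

A microgrid (MG) supplied by renewable sources uses a battery to absorb the mismatch between generation and demand. Load is lost when the battery is empty, and generation is lost when it is full. Connecting several MGs lets their fluctuations offset each other, but only as fast as the lines can carry power. Since both storage and lines are expensive, a planner faces two questions:

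(i) Where should line capacity be installed, and how should power be shared over it?

(ii) What is the least storage that then guarantees service with a prescribed probability?

Dey, Khatana, Mani and Salapaka \cite{dey24} modeled the cumulative surplus of each MG as a Brownian motion of volatility $\sigma$, and required service on $[0,T_f]$ with probability $1-\delta$. They showed that capacity $\sigma\sqrt{8T_f\ln(2/\delta)}$ suffices for one MG. For two MGs they obtained the sufficient capacity $2\sigma\sqrt{T_f\ln(4/\delta)}+\beta$, where $\beta$ is a quantile of the largest imbalance between the batteries. They also derived a bang-bang transfer policy, assuming that a value function is concave. Their later work \cite{dey26} takes over this policy and lets the line limit scale as $T_f^{\xi}$. It shows that capacity $2\sigma\sqrt{T_f\ln(2/\delta)}$ is asymptotically sufficient if $-1/2<\xi<0$, and is insufficient for small $\delta$ if $\xi<-1/2$. Both papers treat at most two MGs, and for a fixed line their capacities exceed the minimum by a multiple of $\sqrt{T_f}$. Kanoria et al.\ \cite{kanoria} studied storage and transmission on large lattices under a different, steady-state criterion.

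Related questions arise in ruin theory. McKean and Shepp \cite{mckean} computed the best probability that two cooperating Brownian firms both survive forever; see also Grandits \cite{grandits}. Tang and Tsai \cite{tang} proved that helping the poorest of many particles is asymptotically optimal for the number of survivors. The process that turns out to be optimal here is a diffusion with rank-dependent drifts \cite{pal}, and Le Doussal \cite{ledoussal} has used its relation to the delta Bose gas. We borrow Gaudin's eigenfunctions for that gas with a hard wall \cite{gaudin}, whose bound states appear in \cite{gueudre}. Our coupling follows the tradition of optimality proofs for joining the shortest queue \cite{winston}. Correcting a first-passage probability by a constant shift of the boundary is an idea familiar from Siegmund's work on random walks \cite{siegmund}.

We keep the assumptions of \cite{dey24}: independent Brownian surpluses of equal volatility, and lossless lines with controllable flows. Our contributions hold for every $n\ge2$.

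\noindent 1. For given totals of storage and line capacity, we find an exactly optimal network, storage allocation, initial charge and policy, for every horizon (Theorem~\ref{thm:design}). No concavity assumption is needed.

\noindent 2. For this network and policy, we find the exact law of the largest deficit over an infinite horizon when the MGs have a common positive mean surplus (Theorem~\ref{thm:law}). For equal initial reserves, this extends the two-firm formula of \cite{mckean} to $n$ participants. It also yields an explicit finite-horizon guarantee (Proposition~\ref{prop:explicit}).

\noindent 3. We determine the minimum capacity of the optimal design to second order, with exact constants. For line limits $c\ge\sigma/\sqrt{nT_f}$, the constant in the remainder depends only on $\delta$ (Theorem~\ref{thm:main}).

\noindent 4. For every fixed connected network with equal batteries, we prove that the extra storage caused by the line limits converges as $T_f\to\infty$. We characterize the limit by a control problem that does not involve $\delta$, and bound it on both sides (Theorem~\ref{thm:general}).

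Sections~\ref{sec:system} and~\ref{sec:problem} set up the model and the problem. Section~\ref{sec:method} finds the optimal design and its capacity, and Section~\ref{sec:general} treats a given network. Section~\ref{sec:example} revisits the example of \cite{dey24}, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{System Description}\label{sec:system}

There are $n\ge2$ MGs. A \emph{network} $\cc$ consists of line limits $c_{ij}=c_{ji}\ge0$ for $i\ne j$, where $c_{ij}=0$ means that there is no line. The cumulative surplus of MG-$i$ is $\sigma W_i(t)$, where $\sigma>0$ and $W_1,\dots,W_n$ are independent Wiener processes with filtration $(\cF_t)$. A \emph{policy} is a progressively measurable family of flows $P_{ij}=-P_{ji}$ with $|P_{ij}|\le c_{ij}$. The energy stored at MG-$i$ is
\begin{equation}\label{eq:model}
X_i(t)=x_i+\sigma W_i(t)-\sum_{j\ne i}\int_0^tP_{ij}(s)\,ds .
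\end{equation}
We let \eqref{eq:model} run for all $t\ge0$, whether or not a battery limit has been reached.

Write $X_{(1)}\le\dots\le X_{(n)}$ for the sorted charges, $D=X_{(n)}-X_{(1)}$ for their spread, and $Y=\frac1n\sum_iX_i$ for their mean. Under every policy, $Y$ is a Brownian motion with variance $\sigma^2/n$ per unit time. Define
\[
T(a):=\inf\{t:Y(t)=a\},\qquad \tau:=\inf\{t:X_{(1)}(t)\le0\}.
\]
For nonnegative initial charges, $\tau\le T(0)<\infty$ almost surely.

\section{Problem Formulation}\label{sec:problem}

For battery capacities $\BB=(B_1,\dots,B_n)$, the \emph{service probability} of a policy is
\[
\PP[\,0<X_i(t)<B_i\text{ for all }i\text{ and all }t\le T_f\,].
\]
Let $p(\cc,\BB,x)$ be its supremum over policies. Given $\delta\in(0,1)$, the planning problem is to find
\begin{equation}\label{eq:problem}
B^*(\cc):=\inf\{B:\ p(\cc,B\one,x)\ge1-\delta\text{ for some }x\}.
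\end{equation}
In the notation of \cite{dey24}, $B=NB_{max}$.

The \emph{mesh} with limit $c$ is the network with $c_{ij}=c$ for all pairs, and $B_n(c)$ denotes the value of \eqref{eq:problem} for it. The problem of \cite{dey24,dey26} is to find $B_2(c)$. On the mesh, the \emph{balancing rule} is
\begin{equation}\label{eq:rule}
P_{ij}(t)=c\,\sgn\big(X_i(t)-X_j(t)\big).
\end{equation}
This is a policy, because an equation with bounded measurable drift and additive Brownian noise has a unique strong solution \cite{veretennikov}.

For a general network, let $c(S)=\sum_{i\in S,\,j\notin S}c_{ij}$ and
\[
\overline c:=\binom n2^{-1}\sum_{i<j}c_{ij},\qquad
\underline c:=\min_{0<|S|<n}\frac{c(S)}{|S|(n-|S|)} .
\]
The network is connected exactly when $\underline c>0$.

The function $\psi(b):=\PP[\sup_{t\le1}|W_1(t)|<b]$ is smooth with positive derivative on $(0,\infty)$. Define $q$ by $\psi(q)=1-\delta$. The capacity needed to contain the mean charge alone is the \emph{pooled capacity}
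\[
\Bp:=2q\sigma\sqrt{T_f/n}.
\]
We write $H_m=1+\frac12+\dots+\frac1m$. The letter $C$ denotes absolute constants, and the constants in $C_\delta$ and $O_\delta$ depend only on $\delta$.

\section{Solution Methodology}\label{sec:method}

We first show that a symmetric design is optimal and find its optimal policy. We then compute how much charge is left unused when the first battery empties, and convert that amount into a capacity.

\subsection{Analysis of the chance constraint}

\begin{lemma}\label{lem:logconcave}
The function $p$ is jointly log-concave in $(\cc,\BB,x)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:logconcave}.
\end{proof}

Reversing the signs of the noise and the flows gives $p(\cc,\BB,x)=p(\cc,\BB,\BB-x)$. Hence, on every network,
\begin{equation}\label{eq:half}
p(\cc,\BB,x)\le p(\cc,\BB,\BB/2).
\end{equation}

\emph{Remark:} The concavity assumed in \cite{dey24} fails for small time steps. With $s=\sigma\sqrt{\Delta t}$ and $\Phi$ the normal distribution function, the last-step value there equals $[\Phi((B-x)/s)-\Phi(-x/s)]^2$ at the point $(x,x)$. Its second derivative at $x=0$ is asymptotic to $1/(\pi s^2)>0$ as $s\to0$. The policy proposed there is nevertheless optimal, as we show next.

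\subsection{Power transfer policy determination}

\begin{lemma}\label{lem:coupling}
Consider any policy on the mesh and any initial charges, with mean $y$. On the same probability space there is a process $R=(R_1\le\dots\le R_n)$ that has the law of the sorted charges under \eqref{eq:rule} started from $y\one$, and satisfies
\[
\frac1n\sum_jR_j(t)=Y(t),\qquad X_{(1)}(t)\le R_1(t)\le R_n(t)\le X_{(n)}(t)\qquad\text{for all }t\ge0 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coupling}.
\end{proof}

For $n=2$ this is a one-dimensional comparison of the classical kind \cite{ikeda}.

\begin{theorem}\label{thm:design}
Let $n\ge2$ and $T_f>0$. Take any network $\cc$, any battery capacities with mean $\overline B$, any initial charges and any policy. Their service probability is at most that of the mesh with limit $\overline c$, equal capacities $\overline B$, initial charges $\overline B/2$ and the balancing rule. Moreover, for every $\delta\in(0,1)$,
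\begin{equation}\label{eq:sandwich}
\Bp\le B_n(\overline c)\le B^*(\cc)\le B_n(\underline c).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:half} we may take $x=\BB/2$. Relabeling the MGs does not change $p$, so by Lemma~\ref{lem:logconcave} averaging $(\cc,\BB,x)$ over all relabelings cannot decrease it. The average is the stated mesh design, and Lemma~\ref{lem:coupling} shows that \eqref{eq:rule} is optimal for it. This proves the first assertion and the middle inequality in \eqref{eq:sandwich}. The first inequality follows from \eqref{eq:half}, because service requires $0<Y<B$ on $[0,T_f]$.

By Gale's theorem \cite{gale}, net inflows $u_i$ with zero sum can be realized on $\cc$ if and only if $\sum_{i\in S}u_i\le c(S)$ for every $S$. The balancing rule with limit $\underline c$ uses finitely many inflow vectors, each with $\sum_{i\in S}u_i\le\underline c\,|S|(n-|S|)\le c(S)$. Its charge process can therefore be reproduced on $\cc$, which gives the last inequality.
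\end{proof}

\subsection{Battery capacity determination}

In this subsection the network is the mesh with limit $c>0$. Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean one. For $\mu\ge0$, set
\[
\ell:=\frac{\sigma^2}{nc},\qquad
\Xi_\mu:=\sum_{k=1}^{n-1}\frac{\sigma^2\xi_k}{2k\,(\mu+c(n-k))} .
\]
Since $\frac{n}{k(n-k)}=\frac1k+\frac1{n-k}$, we have $\EE\,\Xi_0=\ell H_{n-1}$. We begin with a rough bound on the spread.

\begin{lemma}\label{lem:spread}
Under \eqref{eq:rule} with equal initial charges $y\ge0$, for all $t,u\ge0$,
\begin{align}
\PP[\Xi_0\ge u\ell]&\le Cn\,e^{-u/2},\label{eq:tailXi}\\
\PP\big[\textstyle\sup_{s\le t}D(s)\ge u\ell\big]&\le Cn\,(1+\sigma^2t/\ell^2)\,e^{-u/4},\label{eq:tailD}\\
\PP[Y(\tau)\ge u\ell]&\le Cn\,(1+y/\ell)\,e^{-u/12}.\label{eq:tailY}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:spread}.
\end{proof}

The exact constants come from a variant of the problem in which every MG has a mean surplus $\mu>0$, the horizon is infinite, and only depletion matters.

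\begin{theorem}\label{thm:law}
Let $\mu>0$, start the mesh from $x=0$, and let $M:=-\inf_{i,\,t\ge0}(X_i(t)+\mu t)$. Under the balancing rule,
\begin{equation}\label{eq:law}
M\ \overset{d}{=}\ \sum_{k=1}^{n}\frac{\sigma^2\xi_k}{2k\,(\mu+c(n-k))}=\Xi_\mu+\frac{\sigma^2\xi_n}{2n\mu}.
\end{equation}
Under any other policy on the mesh, $M$ is stochastically at least as large.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:law}.
\end{proof}

The $k$th term in \eqref{eq:law} has the law of the largest average deficit of a fixed group of $k$ MGs that always imports at full power. For $n=2$, $\sigma=1$ and $\mu=c=1/2$, we recover the survival probability $1-(1+2y)e^{-2y}$ of \cite{mckean} for equal reserves $y$.

A change of measure turns Theorem~\ref{thm:law} into statements about the original model, which has no mean surplus. The first is a design rule with no unspecified constants.

\begin{proposition}\label{prop:explicit}
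If $c>\theta:=\sigma\sqrt{2\ln(2/\delta)/(nT_f)}$, then
\[
B_n(c)\le\sigma\sqrt{\frac{8T_f\ln(2/\delta)}{n}}+\frac{2\sigma^2}{n\theta}\sum_{k=1}^{n-1}\artanh\frac{\theta}{kc}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:tilt}.
\end{proof}

The second concerns the \emph{stranded charge} $Y(\tau)$, the mean charge still stored when the first battery empties.

\begin{lemma}\label{lem:stranded}
Let $y>0$. Under \eqref{eq:rule} started from $y\one$, we have $\EE\,Y(\tau)=\EE\min(y,\Xi_0)$. Among all policies on the mesh and all nonnegative initial charges with mean $y$, this choice minimizes $\EE\,Y(\tau)$. It also minimizes $\EE[Y(\tau);\tau<T(K)]$ for every $K>y$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tilt}.
\end{proof}

The next lemma converts stranded charge into lost service probability, and applies to every network. We state it in \emph{normalized units}, where the unit of time is $T_f$ and the unit of energy is $\sigma\sqrt{T_f/n}$. In these units $Y$ is a standard Brownian motion and the horizon is $1$.

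\begin{lemma}\label{lem:layer}
In normalized units, let $Y(0)=b\in[q/2,2q]$, let $\cS:=\{0<Y<2b\text{ on }[0,1]\}$, and let $0<L\le K\le\min(q,1)/4$. There is an $\cF_{T(L)}$-measurable variable $G$ with
\[
0\le G\le C_\delta/L,\qquad \EE\,G=\tfrac12\psi'(b)+O_\delta(L\ln(1/L)),
\]
and the following property. If a stopping time $\nu$ satisfies $T(L)\le\nu\le T(0)$ and $Y(\nu)\le K$ on $\{\nu<\infty\}$, then
\begin{equation}\label{eq:layer}
\PP[\cS,\ \nu\le1]=\EE[G\,Y(\nu);\nu<\infty]+O_\delta(K^2\ln(1/K)).
\end{equation}
In addition,
\begin{equation}\label{eq:both}
\PP[\cS,\ T(L)\le1,\ T(2b-L)\le1]=O_\delta(L^2).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:layer}.
\end{proof}

Thus, to first order, the line limits act as if each end of the battery range were moved inward by the expected stranded charge. This leads to the main sizing result.

\begin{theorem}\label{thm:main}
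Let $n\ge2$ and $\delta\in(0,1)$, and suppose that $\eps:=\sigma/(c\sqrt{nT_f})\le1$. Then
\begin{equation}\label{eq:main}
\bigg|B_n(c)-2q\sigma\sqrt{\frac{T_f}{n}}-\frac{2\sigma^2H_{n-1}}{nc}\bigg|
\le C_\delta\,\frac{\sigma^2}{nc}\;\eps\ln^3\frac n\eps .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Theorems~\ref{thm:design} and~\ref{thm:main} together give the trade-off between storage and lines. Fix $n$, $\sigma$, $\delta$ and the total line capacity $\Lambda=\sum_{i<j}c_{ij}>0$. The least total storage over all networks, allocations, initial charges and policies is
\[
2q\sigma\sqrt{nT_f}+\frac{\sigma^2n(n-1)H_{n-1}}{\Lambda}+O\Big(\frac{\ln^3T_f}{\sqrt{T_f}}\Big)\qquad(T_f\to\infty).
\]

\subsection{Optimality gap of the earlier designs}

For two MGs and fixed $c$, $\sigma$ and $\delta$, Theorem~\ref{thm:main} reads
\begin{equation}\label{eq:two}
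B_2(c)=q\sigma\sqrt{2T_f}+\frac{\sigma^2}{c}+O\Big(\frac{\ln^3T_f}{\sqrt{T_f}}\Big).
\end{equation}
The reflection principle gives $1-\psi(b)\le4(1-\Phi(b))<2e^{-b^2/2}$ for $b>0$, so $q<\sqrt{2\ln(2/\delta)}$. The capacities of \cite{dey24,dey26} therefore exceed the minimum by at least a multiple of $\sqrt{T_f}$ for large $T_f$, whereas the error in \eqref{eq:two} tends to zero.

The same strict inequality and \eqref{eq:main} show that the capacity $2\sigma\sqrt{T_f\ln(2/\delta)}$ of \cite{dey26} suffices whenever $c\ge C_\delta\,\sigma/\sqrt{T_f}$. This holds for every horizon, and at the critical exponent $\xi=-1/2$ itself.

\section{Battery Sizing for an Arbitrary Connected Network}\label{sec:general}

Suppose now that the network is given. For $0<L<K$, define
\begin{equation}\label{eq:kappa}
\kappa_{L,K}(\cc):=\inf\EE[Y(\tau);\tau<T(K)],\qquad
\kappa(\cc):=\sup_{0<L<K}\kappa_{L,K}(\cc),
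\end{equation}
where the infimum is over all policies and all nonnegative initial charges with mean $L$. The number $\kappa(\cc)$ measures the stranded charge that no policy can avoid. Its definition involves neither $T_f$ nor $\delta$.

\begin{theorem}\label{thm:general}
For every fixed connected network $\cc$, every $\sigma>0$ and every $\delta\in(0,1)$,
\[
\lim_{T_f\to\infty}\big(B^*(\cc)-\Bp\big)=2\kappa(\cc),
\qquad\text{and}\qquad
\frac{\sigma^2H_{n-1}}{n\,\overline c}\le\kappa(\cc)\le\frac{\sigma^2H_{n-1}}{n\,\underline c}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\emph{Remark:} Sparse networks can be nearly optimal. Take a $d$-regular graph with equal lines whose second largest adjacency eigenvalue is $\gamma d$. The Rayleigh quotient of an indicator vector shows that at least $(1-\gamma)d|S|(n-|S|)/n$ lines leave any set $S$. Hence $\underline c\ge(1-\gamma)(1-1/n)\overline c$, and the two bounds on $\kappa$ nearly agree when $\gamma$ is small and $n$ is large.

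\section{Numerical Example}\label{sec:example}

We evaluate the formulas for the two-MG example of \cite{dey24}, where $\sigma=1$, $T_f=5$ hours, $\delta=0.02$ and $c=15$ kW. Here $q\approx2.576$ and $\eps\approx0.021$.
\begin{center}
\begin{tabular}{lc}
\hline
Formula & Capacity per MG (kWh)\\
\hline
Upper bound of \cite{dey24} & $10.294+\beta$\\
Upper bound of Proposition~\ref{prop:explicit} & $9.664$\\
Two-term value of Theorem~\ref{thm:main} & $8.212$\\
Lower bound $\Bp$ & $8.145$\\
\hline
\end{tabular}
\end{center}
The third value is an approximation and not a certified bound, because we have not computed the constant $C_\delta$ in \eqref{eq:main}.

\section{Conclusion}\label{sec:conclusion}

For MGs with independent Brownian surpluses of equal volatility, the mesh with equal half-charged batteries and the balancing rule makes the best use of given totals of storage and line capacity. Over long horizons, its line limits cost $2\sigma^2H_{n-1}/(nc)$ in storage per MG. On any other connected network with equal batteries, the cost also converges to a constant that does not depend on the failure tolerance. A closed form for that constant beyond the mesh remains open.

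\appendices

\section{Proof of Lemma~\ref{lem:logconcave}}\label{app:logconcave}

Divide $[0,T_f]$ into $m$ intervals of length $\Delta$. Let $p_m\le p$ be the supremum over policies that are constant on each interval. Given any policy, use zero flow on the first interval, and on each later interval use the average of the given flows over the preceding one. This changes the charges by at most $\Delta\max_i\sum_jc_{ij}$. A continuous path that stays in an open box on $[0,T_f]$ keeps a positive distance from its boundary. Fatou's lemma therefore gives $p_m\to p$, and it suffices to show that $p_m$ is log-concave.

For a constant flow $f$, put $X^f_i(t)=x_i+\sigma W_i(t)-t\sum_jf_{ij}$. Dynamic programming gives $p_m=V_0$, where $V_m=1$ and
\[
V_r(\cc,\BB,x)=\sup_{|f_{ij}|\le c_{ij}}\EE\big[V_{r+1}(\cc,\BB,X^f(\Delta));\ 0<X_i^f(t)<B_i\text{ for all }i\text{ and }t\le\Delta\big].
\]
The expectation is continuous in $f$ by Girsanov's theorem, so nearly optimal flows can be selected measurably.

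Suppose that $V_{r+1}$ is log-concave. Replace the constraint inside the expectation by $\eta\le X_i^f(t)\le B_i-\eta$ at the points of a finite dyadic grid. The expectation becomes a finite-dimensional integral of a function that is jointly log-concave in $(\cc,\BB,x,f)$ and the Gaussian variables. Marginals of log-concave functions are log-concave \cite{prekopa}. Refining the grid and then letting $\eta\downarrow0$ shows that the original expectation is log-concave in $(\cc,\BB,x,f)$. The set $\{(\cc,f):|f_{ij}|\le c_{ij}\}$ is convex, so the supremum over $f$ is log-concave too. Backward induction finishes the proof.

\section{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}

Break ties in the ranking by index, and let
\[
\beta_j(t)=\sum_i\int_0^t\one\{X_i(s)\text{ has rank }j\}\,dW_i(s).
\]
By L\'evy's characterization, the $\beta_j$ are independent Wiener processes. Let $I_k(t)$ be the net inflow to the $k$ lowest MGs. Then $I_k\le ck(n-k)$ and $I_n=0$.

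The sum $\Sigma_k(x)$ of the $k$ smallest coordinates of $x$ is concave and Lipschitz. Since $X$ has bounded drift, $X(t)$ has no ties almost surely for each $t>0$. Apply It\^o's formula to mollifications of $\Sigma_k$. The first-order terms converge by dominated convergence, and the second-order terms are nonincreasing in time. In the limit,
\begin{equation}\label{eq:partial}
d\Sigma_k(X)=\sigma\sum_{j\le k}d\beta_j+I_k\,dt-d\lambda_k^X,
\end{equation}
where $\lambda^X_k$ is continuous and nondecreasing and $\lambda^X_n=0$. The process $\lambda^X_k$ is constant on intervals where $X_{(k)}<X_{(k+1)}$, because $\Sigma_k$ is locally linear there.

The Skorokhod problem with normal reflection in a convex domain has a unique solution, which is adapted to its input \cite{tanaka}. Let $R$ be this solution in the cone $\{r_1\le\dots\le r_n\}$, with $R(0)=y\one$ and
\begin{equation}\label{eq:reflected}
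dR_j=\sigma\,d\beta_j+c(n+1-2j)\,dt+d\lambda_{j-1}-d\lambda_j .
\end{equation}
Here $\lambda_0=\lambda_n=0$, and $\lambda_j$ is nondecreasing and increases only when $R_j=R_{j+1}$. Under the balancing rule,
\[
I_k=ck(n-k)=\sum_{j\le k}c(n+1-2j)
\]
for almost all $t$. By \eqref{eq:partial}, its sorted charges solve \eqref{eq:reflected} with their own driving Wiener processes. Hence $R$ has the stated law.

Put $g_k=\Sigma_k(X)-\sum_{j\le k}R_j$. Then $g_0=g_n=0$ and $g_k(0)\le0$, and $g_k-\lambda_k$ is nonincreasing. Fix $\eta>0$, and suppose that there is a first time $t>0$ at which $g_k(t)=\eta k(n-k)$ for some $0<k<n$. At that time,
\[
(X_{(k+1)}-X_{(k)})-(R_{k+1}-R_k)=g_{k+1}-2g_k+g_{k-1}\le-2\eta .
\]
So $R_{k+1}(t)>R_k(t)$, and $\lambda_k$ is constant near $t$. Then $g_k$ is nonincreasing near $t$, which contradicts the choice of $t$. Letting $\eta\downarrow0$ gives $g_k\le0$ for all $k$ and all times. The cases $k=1$ and $k=n-1$, together with $g_n=0$, prove the lemma.

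\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

Since $(1-a)^{-1}\le e^{2a}$ for $0\le a\le1/2$,
\[
\EE\,e^{\Xi_0/(2\ell)}=\prod_{k=1}^{n-1}\Big(1-\frac{n}{4k(n-k)}\Big)^{-1}\le e^{H_{n-1}}\le en .
\]
This gives \eqref{eq:tailXi}.

We use the following result of Pal and Pitman \cite{pal}. Suppose that the $j$th lowest of $n$ Brownian particles of volatility $\sigma$ has drift $d_j$, that $\sum_jd_j=0$, and that $a_k=\sum_{j\le k}d_j>0$ for $k<n$. Then the gaps have a stationary law, under which they are independent exponential variables with rates $2a_k/\sigma^2$. For \eqref{eq:rule} we have $a_k=ck(n-k)$, so the stationary spread has the law of $\Xi_0$.

By Lemma~\ref{lem:coupling}, applied conditionally on the initial charges, it suffices to prove \eqref{eq:tailD} for stationary gaps. Cover $[0,t]$ by at most $1+\sigma^2t/\ell^2$ intervals of length $\ell^2/\sigma^2$. On one interval, the flows move each charge by at most $\ell$. If the spread reaches $u\ell$ on it, then either the spread was at least $u\ell/2$ at its start, or some $\sigma W_i$ moves by at least $(u/4-1)\ell$ from its starting value. By \eqref{eq:tailXi} and the reflection principle, these events have probability at most $Cne^{-u/4}$. A union bound gives \eqref{eq:tailD}.

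Finally, $Y(\tau)\le D(\tau)$, $\tau\le T(0)$ and $\PP[T(0)>t]\le y\sqrt n/(\sigma\sqrt t)$. Combining these with \eqref{eq:tailD} at $t=e^{u/6}\ell^2/\sigma^2$ gives \eqref{eq:tailY}.

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

The assertion about other policies follows from Lemma~\ref{lem:coupling}. For \eqref{eq:law}, rescale energy so that $\sigma=1$. The variable $M$ is monotone in $\mu$, and the proposed distribution function is continuous in $\mu$. We may therefore assume that $\mu/c$ is irrational.

Start the charges at $y\one$ with $y>0$ and add $\mu t$ to each. The sorted process $R$ then solves \eqref{eq:reflected} with drifts
\[
z_j=\mu+c(n+1-2j),\qquad j=1,\dots,n.
\]
In this appendix, $\tau$ is the first time at which $R_1=0$.

\emph{Step 1: a harmonic function.} Following Gaudin \cite{gaudin}, define
\[
A(\zeta)=\prod_{j}\frac1{\zeta_j}\prod_{i<j}\Big(1+\frac{2c}{\zeta_i-\zeta_j}\Big)\Big(1-\frac{2c}{\zeta_i+\zeta_j}\Big),\qquad
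h(r)=\sum_{\zeta}\frac{A(\zeta)}{A(z)}\,e^{\langle\zeta-z,r\rangle}.
\]
The sum runs over the $2^nn!$ vectors obtained from $z$ by permuting entries and changing signs. Irrationality ensures that no denominator vanishes and that $A(z)\ne0$. We claim that
\begin{equation}\label{eq:pde}
\tfrac12\Delta h+\langle z,\nabla h\rangle=0,\qquad
h=0\ \text{ on }\{r_1=0\},\qquad
(\partial_j-\partial_{j+1})h=0\ \text{ on }\{r_j=r_{j+1}\}.
\end{equation}
The first identity holds term by term, because $|\zeta|=|z|$. For the second, replacing $\zeta_1$ by $-\zeta_1$ exchanges the two factors of each pair $(1,j)$ and changes the sign of $1/\zeta_1$. So the terms cancel in pairs on $\{r_1=0\}$.

For the third, put $d=\zeta_j-\zeta_{j+1}$. The derivative multiplies a term by $d-2c$. The product $(d-2c)(1+2c/d)=(d^2-4c^2)/d$ changes sign when $\zeta_j$ and $\zeta_{j+1}$ are exchanged, while the rest of $A(\zeta)$ is unchanged. Again the terms cancel in pairs.

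\emph{Step 2: the nonzero terms.} The coefficient $A(\zeta)$ vanishes if two entries of $\zeta$ sum to $2c$. Since $z_m-z_{m+1}=2c$, a nonzero term cannot contain both $z_m$ and $-z_{m+1}$. The entries whose signs are changed are thus $z_1,\dots,z_k$ for some $0\le k\le n$.

The coefficient also vanishes if $\zeta_j=\zeta_i+2c$ for some $i<j$. Hence $\zeta$ interleaves the two lists
\[
(-z_k,\dots,-z_1)\qquad\text{and}\qquad(z_{k+1},\dots,z_n),
\]
keeping the order within each. In particular, $k=0$ forces $\zeta=z$. Each nonempty list decreases in steps of $2c$ and ends at a value at most $z_n$. The entry $\zeta_j$ is followed by at most $n-j$ entries of its own list. Therefore
\[
\zeta_j\le z_n+2c(n-j)=z_j\quad\text{for all }j,\qquad
\sum_j(z_j-\zeta_j)=\gamma_k:=2k(\mu+c(n-k)).
\]
On $\{0\le r_1\le\dots\le r_n\}$ this gives $e^{\langle\zeta-z,r\rangle}\le e^{-\gamma_kr_1}$. So $h$ is bounded there and tends to $1$ uniformly as $r_1\to\infty$. Moreover, for some constants $a_k$,
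\begin{equation}\label{eq:diag}
h(y\one)=1+\sum_{k=1}^na_ke^{-\gamma_ky}.
\end{equation}

\emph{Step 3: identification.} By \eqref{eq:pde} and It\^o's formula, $h(R(t\wedge\tau))$ is a bounded martingale. The mean charge has drift $\mu>0$, so \eqref{eq:tailD} shows that $R_1(t)\to\infty$ in probability. Letting $t\to\infty$ gives $h(y\one)=\PP[\tau=\infty]$.

The probability that $n$ independent Wiener processes started at $y$ stay positive on $[0,1]$ is at most $y^n$. Our unsorted charges have bounded drift, so their Girsanov density on $[0,1]$ has moments of all orders, bounded uniformly in $y$. H\"older's inequality gives $h(y\one)=O(y^{n-1/2})$ as $y\downarrow0$.

The function \eqref{eq:diag} therefore vanishes at $0$ together with its first $n-1$ derivatives. It also solves
\[
\prod_{k=1}^n\Big(1+\frac1{\gamma_k}\frac{d}{dy}\Big)F=1 .
\]
The distribution function of $\sum_k\xi_k/\gamma_k$ solves the same initial value problem on $[0,\infty)$, so the two functions agree. Since $\{M<y\}\subset\{\tau=\infty\}\subset\{M\le y\}$ for every $y>0$, this proves \eqref{eq:law}.

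\section{Proofs of Proposition~\ref{prop:explicit} and Lemma~\ref{lem:stranded}}\label{app:tilt}

Take $\sigma=1$ and run \eqref{eq:rule} from $y\one$. For $\mu>0$, put $s=n\mu^2/2$. Adding a common drift $\pm\mu$ does not affect the differences on which the rule depends. The corresponding Girsanov density on $\cF_t$ is $\exp(\pm n\mu(Y(t)-y)-st)$. Under drift $-\mu$, depletion is certain. Under drift $\mu$, Theorem~\ref{thm:law} gives its probability, and we can integrate out $\xi_n$. Hence
\begin{equation}\label{eq:tilt}
\EE\,e^{-n\mu(Y(\tau)-y)-s\tau}=1,\qquad
\EE\,e^{n\mu(Y(\tau)-y)-s\tau}=e^{-2n\mu y}\,\EE\,e^{2n\mu\min(y,\Xi_\mu)}.
\end{equation}

\emph{Proof of Proposition~\ref{prop:explicit}.} For $\mu<c$,
\[
\EE\,e^{2n\mu\Xi_\mu}=\prod_{k=1}^{n-1}\frac{k(\mu+c(n-k))}{(n-k)(kc-\mu)}=\prod_{k=1}^{n-1}\frac{kc+\mu}{kc-\mu}.
\]
By the Cauchy--Schwarz inequality, $(\EE e^{-s\tau})^2$ is at most the product of the two expectations in \eqref{eq:tilt}. Markov's inequality then gives
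\[
\PP[\tau\le T_f]\le\exp\Big(\frac{n\mu^2T_f}2-n\mu y+\sum_{k=1}^{n-1}\artanh\frac{\mu}{kc}\Big).
\]
Take $\mu=\theta$ and $y=\theta T_f+(n\theta)^{-1}\sum_{k<n}\artanh(\theta/(kc))$. The right side becomes $\delta/2$. By symmetry, the same bound holds for the event that some charge reaches $2y$ by time $T_f$. Thus $B_n(c)\le2y$.

\emph{Proof of Lemma~\ref{lem:stranded}.} The identities \eqref{eq:tilt} give
\[
2\,\EE\big[e^{-s\tau}\sinh(n\mu Y(\tau))\big]=e^{-n\mu y}\big(\EE\,e^{2n\mu\min(y,\Xi_\mu)}-1\big).
\]
Divide by $2n\mu$ and let $\mu\downarrow0$. By \eqref{eq:tailY}, $Y(\tau)$ has an exponential moment, so dominated convergence yields $\EE\,Y(\tau)=\EE\min(y,\Xi_0)$.

For any policy and nonnegative initial charges with mean $y$, we have $\tau\le T(0)$. The gambler's ruin formula, applied at time $\tau$, gives
\begin{equation}\label{eq:ruin}
\EE[Y(\tau);\tau<T(K)]=K\,\PP[\tau<T(K)<T(0)]\le y .
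\end{equation}
This identity holds on every network. On the mesh, the process $R$ of Lemma~\ref{lem:coupling} has the same mean path as $X$ and is depleted no earlier. It therefore minimizes the probability in \eqref{eq:ruin}. Letting $K\to\infty$ shows that it also minimizes $\EE\,Y(\tau)$.

\section{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

By the method of images, $\Psi(b_1,b_2):=\PP[-b_1<W_1<b_2\text{ on }[0,1]]$ is smooth and symmetric on $(0,\infty)^2$. The probability in \eqref{eq:both} is a mixed second difference of $\Psi$ with step $L$, which proves \eqref{eq:both}. Likewise,
\begin{equation}\label{eq:first}
\PP[\cS,\ T(L)\le1]=\Psi(b,b)-\Psi(b-L,b)=\tfrac12\psi'(b)L+O_\delta(L^2).
\end{equation}

Let $v(t,y)$ be the probability that a standard Brownian motion started at $y$ stays in $(0,2b)$ for time $t$. It is the heat evolution of an odd square wave of height one. Hence $v(t,0)=0$ and $|\partial_y^jv|\le Ct^{-j/2}$ for $j\le3$. With $a(t):=\partial_yv(t,0)$, we obtain
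\begin{equation}\label{eq:heat}
0\le a(t)\le Ct^{-1/2},\qquad|a'(t)|\le Ct^{-3/2},\qquad|v(t,y)-a(t)y|\le Cy^2/t .
\end{equation}
Put $t:=1-T(L)$ and $Z:=Y(\nu)\one\{\nu<\infty\}$, and define
\[
G:=a(t)\,\one\{t\ge L^2,\ T(L)<T(2b)\}.
\]
Then $0\le G\le C/L$. Only the event $\{t\ge0,\ T(L)<T(2b)\}$ contributes to the probability or the expectation in \eqref{eq:layer}. Since $b-L\ge q/4$, the density of $T(L)$ is at most $C_\delta$. The part $0\le t<K^2$ therefore contributes $O_\delta(K^2)$ to each.

Now suppose that $t\ge K^2$ and $T(L)<T(2b)$. Condition on $\cF_{T(L)}$ and restart the clock at $T(L)$, so that $Y(0)=L$ and the horizon is $t$. Let $E=\{\nu\le t/2,\ \nu<T(2b)\}$. By the strong Markov property, the conditional probability to be estimated is
\[
\EE[v(t-\nu,Z);E]+\PP[\cS,\ t/2<\nu\le t].
\]
We compare it with $a(t)\EE Z$ in three steps.

First, $\PP[T(0)>r]\le L/\sqrt r$ gives $\EE[T(0)\wedge t]\le2L\sqrt t$. Since $\nu\le T(0)\wedge t$ on $E$, \eqref{eq:heat} yields
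\[
\EE\big[\,|v(t-\nu,Z)-a(t)Z|;E\,\big]\le CK^2/t+CKt^{-3/2}\,\EE[T(0)\wedge t]\le CK^2/t .
\]
Second,
\[
a(t)\,\EE[Z;E^c]\le CKt^{-1/2}\big(\PP[T(0)>t/2]+\PP[T(2b)<T(0)]\big)\le C_\delta K^2/t .
\]
Third, on $\cS\cap\{t/2<\nu\le t\}$, the process $Y$ is positive on $[0,t/2]$ and its minimum over $[t/2,t]$ lies in $(0,K]$. By reflection, the density of $Y(t/2)$ killed at zero is at most $CL/t$. Given the increments after time $t/2$, the condition on the minimum confines $Y(t/2)$ to an interval of length $K$. So this event has probability at most $CLK/t$.

The conditional error is thus at most $C_\delta K^2/t$. Integrating over $K^2\le t\le1$ against the bounded density of $T(L)$ proves \eqref{eq:layer}. Finally, apply \eqref{eq:layer} with $\nu=T(L)$ and $K=L$, and compare with \eqref{eq:first}. This gives the stated value of $\EE\,G$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

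Use normalized units, in which $T_f=1$, $\sigma^2=n$ and $\ell=\eps$. Put
\[
b^*=B_n(c)/2,\qquad\kappa=\EE\,\Xi_0=\eps H_{n-1},\qquad L=60\,\eps\ln(n/\eps).
\]
Then $\eps\le\kappa\le L$. We must show that $|b^*-q-\kappa|\le C_\delta\eps^2\ln^3(n/\eps)$. By Theorem~\ref{thm:design}, we need only consider the balancing rule started from $b\one$ with capacity $2b$. Call its service probability $\pi(b)$. This function is nondecreasing.

Let $L_0>0$ be a sufficiently small constant depending only on $\delta$, and suppose first that $L>L_0$. Service holds if $\sup_{t\le1}|Y(t)-b|+\sup_{t\le1}D(t)<b$. By \eqref{eq:tailD}, this gives $b^*\le C_\delta(1+L)$. Hence $|b^*-q-\kappa|\le C_\delta L^2$, which suffices.

Now suppose that $L\le L_0$, and let $b\in[q/2,2q]$. By \eqref{eq:tailXi}, \eqref{eq:tailY} and the choice of $L$,
\begin{equation}\label{eq:small}
\EE(\Xi_0-L)_++\PP[Y(\tau)>L]+\EE[Y(\tau);Y(\tau)>L]\le C_\delta\eps^4 .
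\end{equation}
Let $Q=\EE[Y(\tau)\mid\cF_{T(L)}]$. We claim that $Q\ge\EE\min(L,\Xi_0)$. If $\tau\le T(L)$, this holds because $Y(\tau)\ge L$. Otherwise it follows from Lemma~\ref{lem:stranded}, applied to the charges at time $T(L)$. The same lemma gives $\EE\,Q=\EE\min(b,\Xi_0)\le\kappa$.

So $Q\ge\kappa-C_\delta\eps^4$ and $\EE\,Q\le\kappa$, which imply $\EE|Q-\kappa|\le C_\delta\eps^4$. Define $\nu=\tau$ if $Y(\tau)\le L$, and $\nu=\infty$ otherwise. By \eqref{eq:small},
\[
\EE\,\Big|\,\EE\big[Y(\nu)\one\{\nu<\infty\}\mid\cF_{T(L)}\big]-\kappa\,\Big|\le C_\delta\eps^4 .
\]
The time $\nu$ satisfies the hypotheses of Lemma~\ref{lem:layer} with $K=L$. Using $G\le C_\delta/L$ and $\eps\le\kappa\le L$, we obtain
\[
\PP[\cS,\ \nu\le1]=\tfrac12\psi'(b)\,\kappa+O_\delta(L^2\ln(1/L)).
\]

By symmetry, the same holds for the corresponding time $\nu'$ at the upper limit. By \eqref{eq:small}, the service event differs from $\cS\setminus(\{\nu\le1\}\cup\{\nu'\le1\})$ by an event of probability $O_\delta(\eps^4)$. By \eqref{eq:both}, $\PP[\cS,\ \nu\le1,\ \nu'\le1]=O_\delta(L^2)$. Therefore
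\[
\pi(b)=\psi(b)-\psi'(b)\kappa+O_\delta(L^2\ln(1/L))=\psi(b-\kappa)+O_\delta(L^2\ln(1/L)).
\]
Since $\psi'(q)>0$ and $L_0$ is small, $b^*=q+\kappa+O_\delta(L^2\ln(1/L))$. Finally, $\ln(1/L)\le\ln(n/\eps)$. Multiplying by twice the energy unit $\sigma\sqrt{T_f/n}$ gives \eqref{eq:main}.

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Here the network, $\sigma$ and $\delta$ are fixed, and asymptotic notation refers to $T_f\to\infty$. Let $s=\sqrt{n/T_f}/\sigma$ be the factor that converts energy to normalized units. We consider capacities $B$ with $b:=sB/2\in[q/2,2q]$, and all estimates are uniform in this range. By \eqref{eq:half}, the batteries may start half charged. The event $\cS$ is now $\{0<Y<B\text{ on }[0,T_f]\}$.

The balancing rule with limit $\underline c$ can be reproduced on $\cc$. Lemma~\ref{lem:stranded} therefore gives $\kappa(\cc)\le\sigma^2H_{n-1}/(n\underline c)<\infty$. The lower bound on $\kappa(\cc)$ will follow from \eqref{eq:sandwich} and Theorem~\ref{thm:main} once the limit is established.

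\emph{Step 1: the lower limit.} Fix $0<L<K$ and any policy. Let $\nu=\max(\tau,T(L))$ if this time precedes the first visit of $Y$ to $K$ after $T(L)$, and let $\nu=\infty$ otherwise. Then
\[
\EE\big[Y(\nu)\one\{\nu<\infty\}\mid\cF_{T(L)}\big]\ge\kappa_{L,K}(\cc).
\]
Indeed, if $\tau>T(L)$, this follows by applying \eqref{eq:kappa} to the continuation of the policy. If $\tau\le T(L)$, the left side is $L$, which is at least $\kappa_{L,K}(\cc)$ by \eqref{eq:ruin}.

Define $\nu'$ in the same way at the upper limit. Service fails if $\nu\le T_f$ or $\nu'\le T_f$. Apply Lemma~\ref{lem:layer} with levels $sL$ and $sK$ at both limits, and use \eqref{eq:both} for the intersection. Uniformly over policies, the service probability is at most
\[
\psi(b)-\psi'(b)\,s\,\kappa_{L,K}(\cc)+o(s)=\psi\big(b-s\,\kappa_{L,K}(\cc)\big)+o(s).
\]
Hence $\liminf(B^*(\cc)-\Bp)\ge2\kappa_{L,K}(\cc)$. Taking the supremum over $L$ and $K$ gives the lower bound $2\kappa(\cc)$.

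\emph{Step 2: a policy for the upper limit.} Fix $\eta\in(0,1)$, and put $L=T_f^{1/20}$ and $K=L^3$. We reserve a fraction $\eta$ of every line for switching between two policies. Brownian scaling gives $\kappa((1-\eta)\cc)=\kappa(\cc)/(1-\eta)$. So there are initial charges $x^\circ\ge0$ with mean $L$ and a policy $P^\circ$ on $(1-\eta)\cc$ for which
\[
\EE[Y(\tau);\tau<T(K)]\le\kappa_\eta:=\frac{\kappa(\cc)}{1-\eta}+\eta .
\]

The operator computes two auxiliary charge processes from the observed noise. The first, $U$, starts from $(B/2)\one$ and follows the balancing rule with limit $(1-\eta)\underline c$, reproduced on $(1-\eta)\cc$. By \eqref{eq:tailD}, its spread stays below $L/2$ on $[0,T_f]$ with probability $1-o(s)$.

The second process starts when $Y$ first reaches $L$ or $B-L$. We describe the case of $L$; the other case is its mirror image. From time $T(L)$, let $V$ start at $x^\circ$ and follow $P^\circ$. Both $U$ and $V$ have mean $Y$. The actual charges are to be
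\[
X=(1-\alpha)U+\alpha V .
\]
The weight $\alpha$ is zero until $T(L)$, and then rises linearly to one in time $L^{3/2}$. When $Y$ next reaches $K/2$, it falls linearly to zero in time $K^{3/2}$, and it stays zero afterwards.

Let $\nu$ be the first time from $T(L)$ on at which one of the following occurs:
\begin{itemize}
\item[(a)] a coordinate of $V$ is zero, and $Y$ has not reached $K$ since $T(L)$;
\item[(b)] $Y$ leaves $(L/2,2L)$ while $\alpha$ rises;
\item[(c)] $Y$ leaves $(K/4,K)$ while $\alpha$ falls;
\item[(d)] $Y$ returns to $L$ after the visit to $K/2$.
\end{itemize}
Set $\nu=\infty$ if $Y$ reaches $B-L$ before $L$, and define $\nu'$ as the mirror image of $\nu$. All actual flows are set to zero from the first moment at which $\nu$ or $\nu'$ occurs or the spread of $U$ reaches $L/2$.

We check that the line limits are respected before that moment. The process $X$ requires a convex combination of the flows of $U$ and $V$, which fits in $(1-\eta)\cc$. It also requires the net inflows $\dot\alpha(V-U)$, which sum to zero. While $\alpha>0$ we have $0<V_i<nY$ and $|U_i-Y|<L/2$. These inflows are therefore $O(L^{-1/2})$ during the rise and $O(K^{-1/2})$ during the fall. For large $T_f$ they can be routed along a fixed spanning tree within the reserved limits $\eta\cc$.

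\emph{Step 3: its service probability.} Suppose that $\cS$ holds and that, on $[0,T_f]$, neither $\nu$ nor $\nu'$ occurs, the spread of $U$ stays below $L/2$, and $Y$ does not visit both $L$ and $B-L$. By symmetry, assume that it does not visit $B-L$. Whenever $\alpha<1$ we have $L/2<Y<B-L$, so $U\in(0,B)^n$. Whenever $\alpha>0$ we have $V\in(0,nK)^n\subset(0,B)^n$. By convexity, service holds.

On $\{\nu<\infty\}$ we have $Y(\nu)\le K$, and (a) and (d) ensure that $\nu\le T(0)$. Consider the contributions of the four cases to $\EE[Y(\nu)\one\{\nu<\infty\}\mid\cF_{T(L)}]$. Case (a) contributes at most $\kappa_\eta$. By the reflection principle, (b) and (c) contribute at most $4Le^{-\gamma\sqrt L}$ and $2Ke^{-\gamma\sqrt K}$, for some $\gamma>0$ depending only on $n$ and $\sigma$. Case (d) requires $Y$ to reach $K/2$ before zero, so it contributes at most $L\cdot2L/K=2/L$. The total is at most $\kappa_\eta+o(1)$.

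Apply Lemma~\ref{lem:layer} with levels $sL$ and $sK$ at both limits. The error terms in \eqref{eq:layer} and \eqref{eq:both} are $O(T_f^{-7/10}\ln T_f)=o(s)$, and $\EE\,G=\frac12\psi'(b)+o(1)$. The service probability is therefore at least
\[
\psi(b)-\psi'(b)\,s\,\kappa_\eta-o(s)=\psi(b-s\,\kappa_\eta)-o(s).
\]
Hence $\limsup(B^*(\cc)-\Bp)\le2\kappa_\eta$. Letting $\eta\downarrow0$ proves the theorem.

\end{document}
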